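# The Cost of Node Privacy for Network Connectedness Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connectedness indices report, for each of $k$ cells such as counties or schools, the average share of one group's friends who belong to another group. Rutter, Liu and Rahimian release these indices under edge-adjacent differential privacy and argue that the stronger guarantee of node privacy is typically infeasible. We determine the cost of $(\varepsilon,\delta)$ node privacy, for fixed $\varepsilon$ and small inverse-polynomial $\delta$, up to factors polylogarithmic in the network size. We define a quantity $\Psi(G)$ from the influence of each node on each cell. A polynomial-time mechanism estimates the $k$ cell totals with summed absolute error $\tilde O(\Psi(G)+k)$ on every network $G$, with no bound on degrees. Conversely, every $G$ generates a family of networks, none with larger $\Psi$, on which every node-private mechanism has worst-case error $\tilde\Omega(\Psi(G))$. It follows that our summed error is at most $\tilde O(k^{1/4})$ times the summed standard deviations of the edge-adjacent estimator of Rutter et al., and that the exponent $1/4$ is sharp. On regular networks of any degree, our average error in a cell total is only polylogarithmic.

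*Key words and phrases:* differential privacy, node privacy, connectedness indices, matrix scaling, lower bounds.

## 1. Introduction

Measures of who befriends whom are now published for thousands of places at once. The best-known example is economic connectedness, the average share of high-status friends among the low-status residents of an area (Chetty et al., 2022). A person who enters these data may want to conceal an income, a friendship, a whole list of friends, or the fact of having entered them at all.

Rutter, Liu and Rahimian (2026), henceforth RLR, give such releases a formal guarantee. Their *labels-first* mechanism randomizes each node's label, debiases the resulting statistics, and adds noise to protect edges. It hides one label and one edge. They set aside node privacy, which hides a person together with all of that person's edges, because removing the center of a star can move an index from 0 to 1. They also identify a second obstacle: one person can be an input to every cell.

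We ask how far their guarantee can be strengthened, and at what cost in accuracy. Both obstacles turn out to be measured by one quantity, $\Psi(G)$. It is computed from the *influence* of each node on each cell, which is the total share of friendships that the node supplies to the cell's target group.

We give a node-private mechanism whose error on the cell totals is $\tilde O(\Psi(G)+k)$ on every network (Theorem 4.5). We also prove a lower bound of $\tilde\Omega(\Psi(G))$ on a family of networks built from any given $G$ (Theorem 5.2). Here $\varepsilon$ is fixed, $\delta$ is a small inverse polynomial, and tildes hide polylogarithmic factors.

These bounds give a sharp comparison with RLR (Theorem 6.1). Strengthening their guarantee to node privacy multiplies the summed error of their estimated totals by at most $\tilde O(k^{1/4})$. On some networks, no mechanism can avoid this factor, up to logarithms. For a single index, the loss is therefore at most polylogarithmic on every network, stars included. On sparse regular networks with $n$ members per cell, the error in a total falls from order $\sqrt n$ to polylogarithmic.

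The difficulty is that friendship shares are normalized by degrees. Discounting an influential node raises the influence of its friends' other friends, and this can cascade within and across cells. Within a cell, we control the cascade with a matrix scaling that obeys a conservation law. Across cells, the nodes raise their own influence caps through a sequence of noisy decisions. A constant added to every degree in the scaling ensures that one node has little effect on the decisions of all the others.

Section 2 reviews related work and Section 3 gives definitions. Section 4 presents the mechanism, Section 5 the lower bounds, and Section 6 the comparison with RLR. Section 7 concludes. Proofs are in Appendix A.

## 2. Literature Review

Most general tools for node privacy are calibrated to a bound on degrees. They include the projections and Lipschitz extensions of Blocki et al. (2013), Kasiviswanathan et al. (2013) and Raskhodnikova and Smith (2016), the reduction to edge privacy of Hu et al. (2025), and the fast extensions of Aden-Ali et al. (2026). A connectedness total can have sensitivity $\Delta$ on networks of maximum degree $\Delta$, so this calibration pays for $\Delta$ even on a regular network. Linder et al. (2025) privately evaluate any real-valued function with error governed by the effect of deleting a few nodes. Their method handles one cell in quasi-polynomial time, and repeating it over cells incurs composition.

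For many queries at once, the closest work we know is that of Dong et al. (2023). They truncate users' contributions in Euclidean norm for sums over database joins, where the terms are not normalized by private degrees. For sums of independent vectors, Huang et al. (2021) choose a clipping radius privately, and Aumüller et al. (2024) adapt the noise to each coordinate. Our mechanism makes both kinds of choice when the contributions depend on one another. We know of no earlier characterization of the node-private error of connectedness indices.

We borrow several ideas. The scaling is a variant of that of Sinkhorn and Knopp (1967). Smooth discounting of atypical nodes appears in Sealfon and Ullman (2019), and noisy ascending auctions appear in Hsu et al. (2014). We select among estimates by the method of Lepski (1991). Our main lower bound uses the fingerprinting argument of Bun et al. (2014), in the form developed by Dwork et al. (2015) and Bun et al. (2017). The new ingredients are the functional $\Psi$, the damped scaling and its use in choosing caps, and the extraction of a hard distribution from an arbitrary network.

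## 3. Privacy and Connectedness Indices

A labeled network $G$ has a vertex set $\mathcal V$ and undirected edges without loops. Each node $i$ has a label $l_i\in\{a,b\}$ and a cell $s(i)\in\{0,1,\dots,k\}$, where cell 0 is not reported. Only $k$ and a bound $N\ge\max\{\#\mathcal V,k,3\}$ are public.

Write $\mathcal N(i)$ for the neighbors of $i$ and $d_i$ for its degree. Let $a_{ij}=1/d_i$ if $j\in\mathcal N(i)$, and $a_{ij}=0$ otherwise. The *egos* of cell $s\in[k]$ are its type-$a$ nodes, and we denote them by $I_s$. Define

$$\rho_i=\sum_j a_{ij}\mathbf 1\{l_j=b\},\qquad S_s=\sum_{i\in I_s}\rho_i,\qquad C_s=\frac{S_s}{\#I_s}.$$

Thus $C_s$ is RLR's cross-type connectedness index for cell $s$, and $S_s$ is the cell's *total*.

**Definition 3.1 (Node privacy).** Two networks are node-adjacent if one is obtained from the other by deleting a node with its label, cell and edges. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-node-private if
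$$\Pr(\mathcal M(G)\in A)\le e^\varepsilon\Pr(\mathcal M(G')\in A)+\delta$$
for all node-adjacent $G,G'$ and all events $A$.

Changing one label and one edge takes at most four such steps. Node privacy therefore implies RLR's guarantee with parameters $(4\varepsilon,4e^{3\varepsilon}\delta)$.

We measure error by $\|\hat S-S\|_1$, which corresponds to weighting each index by the size of its group. Indeed, the vector of group sizes has sensitivity one and can be released with Laplace noise. If $\hat n_s$ is the noisy size, then $\hat S_s/\hat n_s$, clipped to $[0,1]$, is within
$$2\big(|\hat S_s-S_s|+|\hat n_s-\#I_s|\big)/\#I_s$$
of $C_s$.

### 3.1. The Influence of a Node on the Cells

**Definition 3.2 (Influence).** The influence of node $j$ on cell $s$ is $w_{js}=\sum_{i\in I_s}a_{ij}$. We write $w_j=(w_{js})_{s\in[k]}$.

**Definition 3.3 (Influence functional).** For $\tau>0$, let $\operatorname{dist}_\tau(x)=\min\{\|x-o\|_1:\|o\|_2\le\tau\}$. Define

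$$\Psi_\tau(G)=\min_{\mathcal B\subseteq[k]}\Big\{\tau\,\#\mathcal B+\sum_{j\in\mathcal V}\operatorname{dist}_\tau\big(w_j|_{[k]\setminus\mathcal B}\big)\Big\},\qquad \Psi(G)=\sup_{\tau>0}\Psi_\tau(G).$$

Noise of size $\tau$ in each cell can hide a node whose influence vector has Euclidean length $\tau$. The quantity $\Psi_\tau$ is the cheapest way to bring all nodes down to that length. We may abandon a cell at price $\tau$, or discard influence at its face value.

**Proposition 3.4 (Bounds on the influence functional).** Let $V_s^2=\sum_j(w_{js}-\mathbf 1\{s(j)=s\})_+^2$. Then

1. $\Psi(G)\le\sum_{j,s}w_{js}\le N$;
2. $\Psi(G)\le k\max_j\|w_j\|_2$;
3. $\Psi(G)\le 2k+k^{1/4}\sum_sV_s$.

On a regular network, $\|w_j\|_1\le1$ for every $j$. Hence $\Psi\le k$ there, whatever the degree.

## 4. Node Privacy for Many Cells

### 4.1. Capping Influence Within a Cell

Fix one cell, with ego set $I$ and influences $w_j$, and drop the index $s$. Give each node a *cap* $\theta_j>0$, and fix a damping constant $\sigma\ge1$. Consider the following equations in $(t_i)_{i\in I}$:

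$$c_j=\sum_{i\in I\cap\mathcal N(j)}t_i,\qquad y_j=\min\{1,\theta_j/c_j\},\qquad \tilde d_i=\sum_{j\in\mathcal N(i)}y_j,\qquad t_i=\frac1{\sigma+\tilde d_i}. \tag{1}$$

We take $y_j=1$ when $c_j=0$. Ego $i$ sends mass $t_iy_j$ to friend $j$ and keeps $\sigma t_i$. Node $j$ receives the *mass* $m_j=y_jc_j=\min\{c_j,\theta_j\}$.

**Lemma 4.1 (Existence and monotonicity).** System (1) has a unique positive solution, which is the limit of a geometrically convergent iteration. Raising any of the caps does not increase any $t_i$ or $c_j$.

We estimate the total by fading out the nodes that approach their caps. Set

$$h_j=\min\{1,\,2-2m_j/\theta_j\},\qquad g_i=\frac1{\max\{1,\tilde d_i\}},\qquad \tilde S=\sum_{i\in I}\sum_{j\in\mathcal N(i)}g_ih_j\mathbf 1\{l_j=b\}.$$

The constant $\sigma$ does not appear in $g_i$, so $\tilde S=S$ when no mass exceeds half its cap.

**Lemma 4.2 (Effect of one node).** Let $G'$ be $G$ with a new node $v$ that has an arbitrary cap, and keep all other caps fixed. Use primes for quantities in $G'$, and put $q=m_v'+\mathbf 1\{v\in I'\}$. Then

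$$\sum_{j\ne v}|m_j-m_j'|\le q,\qquad \sum_{j\ne v}(m_j-m_j')^2\le\frac{q^2}{\sigma},\qquad |\tilde S-\tilde S'|\le8\sigma q.$$

**Lemma 4.3 (Bias).** We have

$$\sum_j(m_j-w_j)_+\le\sum_j(w_j-\theta_j)_+,\qquad |\tilde S-S|\le6\sum_j(w_j-\theta_j/4)_+.$$

These lemmas already handle one cell with a known influence bound $\tau$. Take $\sigma=1$ and $\theta_j=4\tau$, and add Laplace noise of scale $8(4\tau+1)/\varepsilon$ to $\tilde S$. The result is $(\varepsilon,0)$-node-private on all networks, and it is unbiased whenever $\max_jw_j\le\tau$.

### 4.2. Choosing the Caps Privately

With many cells, each node has one cap, which it uses in all of them. A node that touches few cells can afford a high cap, while a node that touches many cannot. Algorithm 1 starts with caps that are safe for everyone and doubles a node's cap whenever the node appears to have room. It also retires the cells that put the most pressure on the caps. Those cells are estimated in runs with more noise.

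For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$, set

$$K=\lceil\log_2N\rceil+9,\quad T=\lceil10\ln N\rceil,\quad J=K^2(2T+1),\quad \lambda=\ln(4JN/\delta),$$

$$\mu=\frac{\varepsilon}{3\sqrt{J\lambda}},\quad \sigma=\frac{900\lambda}{\mu^2},\quad \nu=\frac{80\sigma}{\mu},\quad \Gamma=2\nu\sqrt\lambda,\quad \Gamma'=18\,\Gamma K(T+43).$$

All noise variables below are independent centered Gaussians.

> **Algorithm 1: One Run at Scale $\tau\ge1$ with Budget $Q$**
>
> 1. Set $\theta_j=8\tau/\sqrt k$ for every node, and set $\mathcal S=[k]$.
> 2. Repeat $T$ times:
>    - (a) Solve (1) in every cell $s\in\mathcal S$, obtaining masses $m_{js}$.
>    - (b) Add noise of standard deviation $\nu\tau$ to each *pressure* $\pi_s=\sum_jm_{js}^2/\theta_j$. Remove from $\mathcal S$ the $\lfloor Q/\tau\rfloor$ cells with the largest noisy pressures, or all cells if there are fewer.
>    - (c) For each node, let $r_j=(\sum_{s\in\mathcal S}m_{js}^2)^{1/2}$ and draw $\xi_j$ with standard deviation $\tau/(3\sqrt\lambda)$. Double $\theta_j$ if $r_j+\xi_j\le3\tau$.
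> 3. Solve (1) again. For each $s\in\mathcal S$, report $\tilde S_s$ plus noise of standard deviation $\nu\tau$.

The noise in step 2(c) is smaller than the mass that a single node may carry. It can nevertheless protect that node, because of the factor $1/\sigma$ in Lemma 4.2.

**Lemma 4.4 (Accuracy of one run).** Suppose that $Q\ge\Psi(G)$ and that every noise variable is within $\sqrt{2\lambda}$ standard deviations of zero. Call a cell *good* if it is reported with error at most $2\Gamma\tau$. Then at most $(T+43)Q/\tau$ cells are not good, and every cell is good if $\tau>42Q$.

To combine runs, consider estimates $X_r$ indexed by consecutive powers of two, some of which may be missing. The rule $\operatorname{Select}_\gamma$ returns $X_r$ for the smallest $r$ such that, for all $r'\ge r$, the estimate $X_{r'}$ is present and $\|X_r-X_{r'}\|_1\le2\gamma r'$. It returns 0 if there is no such $r$.

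> **Algorithm 2: Node-Private Connectedness Totals**
>
> 1. Run Algorithm 1 for each $\tau\in\{1,2,4,\dots,2^{K-1}\}$ and each $Q\in\{1,2,4,\dots\}$ with $Q\le4N$.
> 2. For each $Q$ and each cell $s$, apply $\operatorname{Select}_{2\Gamma}$ over $\tau$ to obtain $\hat S^Q_s$.
> 3. Apply $\operatorname{Select}_{\Gamma'}$ over $Q$ to the vectors $\hat S^Q$, and return the result $\hat S$.

**Theorem 4.5 (Privacy and accuracy of Algorithm 2).** Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$. Algorithm 2 is $(\varepsilon,\delta)$-node-private and can be implemented in polynomial time. On every network with at most $N$ nodes, with probability at least $1-\delta$,

$$\|\hat S-S\|_1\le 6\Gamma'\,(\Psi(G)+k)=O\!\left(\varepsilon^{-3}\log^{10}(N/\delta)\right)(\Psi(G)+k).$$

When $\delta\le1/N$, clipping the outputs to $[0,N]$ gives the same order of error in expectation.

## 5. Lower Bounds for Every Network

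A mechanism tailored to one network can be exact on it, so a lower bound must concern a family. The following family keeps the egos and degrees of $G$ and varies which type of friend supplies each influence.

**Definition 5.1 (Split family).** For $z\in\{0,1\}^{\mathcal V\times[k]}$, the network $G_z$ contains the egos of $G$, with their labels and cells. For each $j\in\mathcal V$ it also contains two new nodes $j^a$ and $j^b$ in cell 0, labeled $a$ and $b$. For every $i\in I_s$ and every neighbor $j$ of $i$ in $G$, join $i$ to $j^b$ if $z_{js}=1$, and to $j^a$ otherwise.

The network $G_z$ has at most $3\,\#\mathcal V$ nodes, and its totals are
$$S_s(G_z)=\sum_jw_{js}z_{js}.$$
The choice $z_{js}=\mathbf 1\{l_j=b\}$ reproduces the totals and the nonzero influence vectors of $G$.

**Theorem 5.2 (Optimality of the influence functional).** Let $G$ be any network, let $\varepsilon>0$, and let $\delta\le e^{-3\varepsilon}/(16\sqrt k)$. Then $\Psi(G_z)\le\Psi(G)$ for every $z$, and every $(\varepsilon,\delta)$-node-private mechanism satisfies

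$$\max_z\ \mathbf E\,\|\mathcal M(G_z)-S(G_z)\|_1\ \ge\ \frac{\Psi(G)}{192\,e^{8\varepsilon}\sqrt{\ln(ek)}}.$$

Algorithm 2 is thus minimax optimal on all these families at once, up to polylogarithmic factors and an additive polylogarithmic term per cell. The bound applies equally to the indices weighted by group size, since the group sizes do not depend on $z$.

An important special case is the *hub network* $H(k,n,d)$. Each of its $k$ cells consists of $n$ type-$a$ nodes, and all of them are joined to the same $d$ hubs in cell 0.

**Proposition 5.3 (Shared hubs).**

1. We have $\frac1{16}kn\min\{1,\sqrt k/d\}\le\Psi(H(k,n,d))\le kn\min\{1,\sqrt k/d\}$.
2. If $k\ge12$ and $d\le k/(64\varepsilon)$, every $(\varepsilon,0)$-node-private mechanism has expected error at least $kn/8$ on some member of the split family of $H(k,n,d)$.

Take $n=d=\lfloor k/(64\varepsilon)\rfloor$ with $\varepsilon$ fixed and $k$ large. The error under pure privacy then exceeds $\Psi+k$ by a factor of order $\sqrt k$. Hence Theorem 4.5 has no analogue with $\delta=0$.

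## 6. Accuracy Relative to the Labels-First Mechanism

RLR flip each label with probability $p=1/(1+e^{\varepsilon_\ell})$ and form the weights $\omega_i=(\mathbf 1\{\hat l_i=a\}-p)/(1-2p)$. In cell $s$, their Algorithm 1 divides the following unbiased estimate of $S_s$ by an estimate of the group size:

$$\hat S^{\rm LF}_s=\sum_{i:\,s(i)=s}\omega_i\sum_ja_{ij}(1-\omega_j)+\operatorname{Lap}(\beta),\qquad \beta=\frac{2(1-p)}{(1-2p)^2\varepsilon_e}.$$

Let $\operatorname{sd}_s(G)$ be its standard deviation.

**Theorem 6.1 (The price of node privacy).** Fix $\varepsilon\in(0,1]$ and $\varepsilon_\ell,\varepsilon_e>0$. There are constants $c,C>0$, depending only on these three numbers, such that the following hold.

1. For $\delta\in(0,1/2)$, on every network and with probability at least $1-\delta$, Algorithm 2 satisfies
$$\|\hat S-S\|_1\le C\,k^{1/4}\log^{10}(N/\delta)\sum_s\operatorname{sd}_s(G).$$
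2. For every $k$, every $\delta\le e^{-3\varepsilon}/(16\sqrt k)$ and every $(\varepsilon,\delta)$-node-private $\mathcal M$, there is a network $G$ with $O(k^{3/2})$ nodes on which
$$\mathbf E\,\|\mathcal M(G)-S\|_1\ge \frac{c\,k^{1/4}}{\sqrt{\ln(ek)}}\sum_s\operatorname{sd}_s(G).$$

Table 1 gives three examples. The star, which motivates RLR's choice of privacy notion, is equally hard for their own estimator. The real obstacle to node privacy is a small set of hubs shared by many cells.

**Table 1.** Average error in a cell total, up to polylogarithmic factors. The node-private entries in the last two rows are minimax errors over the corresponding split families.

| Network | Labels-first | Node-private |
|---|---|---|
| $d$-regular, $n$ nodes per cell | at least $\sqrt{n/d}$ | at most $1$ |
| A separate star with $n$ type-$a$ leaves for each cell | $n$ | $n$ |
| $H(k,n,d)$ with $n\ge d$ | $n/\sqrt d$ | $n\min\{1,\sqrt k/d\}$ |

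## 7. Discussion

Node privacy for connectedness indices is governed by how each person's influence is spread over the cells. The accuracy analysis needs no degree bound, and the mechanism also protects cell membership.

The upper bound uses the factor $\mathbf 1\{l_j=b\}$ only as a number in $[0,1]$ determined by the labels of $i$ and $j$. With all members of a cell taken as egos, it therefore also covers the sums of $\sum_ja_{ij}x_j$ and $x_i\sum_ja_{ij}x_j$ that enter RLR's regression for continuous labels $x_i\in[0,1]$.

Three limitations remain. First, the logarithmic factors are large and the dependence on $\varepsilon$ is not optimized, so we make no claim of better accuracy at the village sizes that RLR study. Second, Theorem 5.2 concerns split families. It does not rule out smaller errors on narrower classes, such as networks whose hubs all have the same neighbors. Third, Theorem 6.1 compares node privacy with RLR's estimator, and other edge-adjacent mechanisms may do better than theirs.

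## References

- Aden-Ali, I., A. Sealfon, A. Smith, T. Steinke and J. Ullman (2026). Node differential privacy via node-stable graph projections. arXiv:2611.33672.
- Aumüller, M., C. J. Lebeda, B. Nelson and R. Pagh (2024). PLAN: Variance-aware private mean estimation. *PoPETs*.
- Blocki, J., A. Blum, A. Datta and O. Sheffet (2013). Differentially private data analysis of social networks via restricted sensitivity. *ITCS*.
- Bun, M. and T. Steinke (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.
- Bun, M., T. Steinke and J. Ullman (2017). Make up your mind: The price of online queries in differential privacy. *SODA*.
- Bun, M., J. Ullman and S. Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Chetty, R., et al. (2022). Social capital I: Measurement and associations with economic mobility. *Nature* 608.
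- Dong, W., D. Sun and K. Yi (2023). Better than composition: How to answer multiple relational queries under differential privacy. *SIGMOD*.
- Dwork, C., A. Smith, T. Steinke, J. Ullman and S. Vadhan (2015). Robust traceability from trace amounts. *FOCS*.
- Hardt, M. and K. Talwar (2010). On the geometry of differential privacy. *STOC*.
- Hsu, J., Z. Huang, A. Roth, T. Roughgarden and Z. S. Wu (2014). Private matchings and allocations. *STOC*.
- Hu, Y., H. Ding and W. Dong (2025). N2E: A general framework to reduce node-differential privacy to edge-differential privacy for graph analytics. arXiv:2511.20125.
- Huang, Z., Y. Liang and K. Yi (2021). Instance-optimal mean estimation under differential privacy. *NeurIPS*.
- Kasiviswanathan, S. P., K. Nissim, S. Raskhodnikova and A. Smith (2013). Analyzing graphs with node differential privacy. *TCC*.
- Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.
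- Linder, E., S. Raskhodnikova, A. Smith and T. Steinke (2025). Privately evaluating untrusted black-box functions. arXiv:2503.19268.
- Raskhodnikova, S. and A. Smith (2016). Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. *FOCS*.
- Rutter, T. A., Y. Liu and M. A. Rahimian (2026). Differential privacy for network connectedness indices. arXiv:2603.15609.
- Sealfon, A. and J. Ullman (2019). Efficiently estimating Erdős–Rényi graphs with node differential privacy. *NeurIPS*.
- Sinkhorn, R. and P. Knopp (1967). Concerning nonnegative matrices and doubly stochastic matrices. *Pacific J. Math.* 21.

## Appendix A. Proofs

We repeatedly use the inequality
$$(x-c)_+\le x^2/(4c)\qquad(c>0). \tag{2}$$
We also use that, for $x\ge0$, the minimizer in $\operatorname{dist}_\tau(x)$ can be chosen with $0\le o\le x$.

### A.1. Proof of Proposition 3.4: Bounds on the influence functional

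For part 1, take $\mathcal B=\emptyset$ and $o=0$, and note that each ego contributes at most 1 to $\sum_{j,s} w_{js}$. For part 2, take $\mathcal B=\emptyset$ if $\tau\ge\max_j\|w_j\|_2$, and $\mathcal B=[k]$ otherwise.

For part 3, the choice $\mathcal B=[k]$ handles $\tau<2$. For $\tau\ge2$, let $\mathcal B=\{s:k^{1/4}V_s>\tau\}$. For $s\notin\mathcal B$, put
$$o_{js}=\min\{w_{js},\ \mathbf 1\{s(j)=s\}+\tau/(2\sqrt k)\}.$$
Then $\|o_j\|_2\le1+\tau/2\le\tau$. By (2), a cell $s\notin\mathcal B$ loses influence at most $\sqrt kV_s^2/(2\tau)\le k^{1/4}V_s$. A cell in $\mathcal B$ costs $\tau<k^{1/4}V_s$. ∎

### A.2. Proof of Lemma 4.1: Existence and monotonicity

Let $F(t)_i=1/(\sigma+\tilde d_i(t))$. This map preserves the coordinatewise order.

Suppose $t'\le\kappa t$ with $\kappa\ge1$. Then $y_j(t')\ge y_j(t)/\kappa$. By the weighted arithmetic–geometric mean inequality,
$$\sigma+\tilde d_i(t')\ge\sigma+\tilde d_i(t)/\kappa\ge(\sigma+\tilde d_i(t))\,\kappa^{-N/(N+\sigma)}.$$
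So $F$ contracts the complete metric $\max_i|\ln t_i-\ln t_i'|$ by the factor $N/(N+\sigma)$. This gives existence, uniqueness and geometric convergence.

Iterating $F$ also gives a comparison principle:
$$\text{if }F(t)\le t,\text{ then the fixed point of }F\text{ is at most }t. \tag{3}$$
Raising caps lowers $F$ pointwise. By (3), it lowers the fixed point, and hence every $c_j$. ∎

### A.3. Proof of Lemma 4.2: Effect of one node

Every solution of (1) satisfies the conservation law
$$\sum_jm_j=\sum_{i\in I}t_i\tilde d_i=\sum_{i\in I}(1-\sigma t_i). \tag{4}$$

We pass from $G$ to $G'$ in two steps. First we add $v$ as a friend but not as an ego, and we mark this intermediate system by $\circ$. Then, if $v\in I'$, we make $v$ an ego.

The first step adds nonnegative terms to the $\tilde d_i$, so $t^\circ\le t$ by (3). In the second step, the new ego adds to the loads $c_j$. Hence $F^\circ(t'|_I)\le t'|_I$, and $t^\circ\le t'|_I$ by (3). In particular, $m_v^\circ\le m_v'$.

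In either step, use $-$ for the intermediate system and $+$ for the other one. Then $t^+\ge t^-$ on $I$. On the nodes present in both systems, $c_j^+\ge c_j^-$ and $m_j^+\ge m_j^-$. Sums over $j$ below run over these common nodes. By (4),
$$\sigma\sum_{i\in I}(t_i^+-t_i^-)+\sum_j(m_j^+-m_j^-)=\begin{cases}m_v^\circ&\text{in the first step},\\ 1-\sigma t_v'&\text{in the second.}\end{cases} \tag{5}$$
Let $q_0=m_v^\circ$ in the first step and $q_0=1$ in the second. These values sum to at most $q$ over the steps taken. By the triangle inequality, it suffices to prove the three bounds for one step, with $q_0$ in place of $q$.

**Masses.** Equation (5) gives $\sum_j(m_j^+-m_j^-)\le q_0$. Moreover, $m_j^+-m_j^-\le c_j^+-c_j^-$. This is at most $\sum_{i\in I}(t_i^+-t_i^-)$, plus $t_v'$ in the second step. By (5), it is at most $q_0/\sigma$ in both steps. Multiplying the two bounds gives $\sum_j(m_j^+-m_j^-)^2\le q_0^2/\sigma$.

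**Totals.** We use two facts. First, $g_i\le(1+\sigma)t_i$. Second, $h_j>0$ implies $y_j=1$ and $m_j=c_j<\theta_j$.

Since $g^+\ge g^-$ and $h^+\le h^-$, each common term of $\tilde S$ changes by at most
$$h_j^+(g_i^+-g_i^-)+g_i^-(h_j^--h_j^+).$$

To sum the first part, let $H_i=\sum_{j\in\mathcal N(i)}h_j^+$. If $H_i>0$, then $\tilde d_i^-\ge\tilde d_i^+\ge\max\{1,H_i\}$. Therefore
$$H_i(g_i^+-g_i^-)=H_i(t_i^+-t_i^-)\Big(1+\frac\sigma{\tilde d_i^+}\Big)\Big(1+\frac\sigma{\tilde d_i^-}\Big)\le(1+\sigma)(H_i+\sigma)(t_i^+-t_i^-).$$
Also,
$$\sum_{i\in I}H_i(t_i^+-t_i^-)\le\sum_{j:\,h_j^+>0}(c_j^+-c_j^-)\le\sum_j(m_j^+-m_j^-).$$
By (5), the first part sums to at most $(1+\sigma)q_0$.

The second part sums to at most $(1+\sigma)\sum_jc_j^-(h_j^--h_j^+)$. A nonzero term here has $c_j^-<\theta_j$ and $h_j^--h_j^+\le2(m_j^+-m_j^-)/\theta_j$. So this sum is at most $2(1+\sigma)q_0$.

The new terms of $\tilde S$ contribute at most $(1+\sigma)h_v^\circ c_v^\circ\le(1+\sigma)m_v^\circ$ in the first step. They contribute at most $g_v'\tilde d_v'\le1$ in the second. Altogether, $\tilde S$ changes by at most $4(1+\sigma)q_0\le8\sigma q_0$. ∎

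### A.4. Proof of Lemma 4.3: Bias

Let $\bar w_j=\sum_{i\in I\cap\mathcal N(j)}1/(\sigma+d_i)$, so that $\bar w_j\le w_j$. Since $t_i\ge1/(\sigma+d_i)$, we have $m_j\ge\min\{\bar w_j,\theta_j\}$. By (4), we also have $\sum_jm_j\le\sum_j\bar w_j$. Hence
$$\sum_j(m_j-w_j)_+\le\sum_j(m_j-\bar w_j)_+\le\sum_j(\bar w_j-m_j)_+\le\sum_j(w_j-\theta_j)_+.$$

Now fix an ego $i$ with $d_i\ge1$, and consider the differences $a_{ij}-g_ih_j$ for $j\in\mathcal N(i)$. Since $g_i\ge1/d_i$, their positive parts sum to at most $\sum_ja_{ij}(1-h_j)$. Since $\sum_{j\in\mathcal N(i)}g_ih_j\le1=\sum_ja_{ij}$, their negative parts sum to no more than their positive parts. Consequently,
$$|\tilde S-S|\le\sum_jw_j(1-h_j)\le\sum_{j:\,m_j>\theta_j/2}w_j.$$
If $w_j\ge\theta_j/3$, then $w_j\le4(w_j-\theta_j/4)$. If $w_j<\theta_j/3$ and $m_j>\theta_j/2$, then $w_j\le2(m_j-w_j)$. Summing and applying the first inequality of the lemma gives the second. ∎

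### A.5. Proof of Lemma 4.4: Accuracy of one run

The hypothesis on the noise gives $|\xi_j|\le\tau$ and bounds all other noise variables by $\Gamma\tau$. Note that $\Gamma\ge2$.

Let $\mathcal B$ attain the minimum in $\Psi_\tau(G)$. Then $\#\mathcal B\le B:=\lfloor Q/\tau\rfloor$. For $s\notin\mathcal B$, write $w_{js}=o_{js}+u_{js}$ with nonnegative terms satisfying
$$\sum_{s\notin\mathcal B}o_{js}^2\le\tau^2,\qquad \sum_j\sum_{s\notin\mathcal B}u_{js}\le Q.$$
We track the potential $P=\sum_j\tau^2/\theta_j$. By (2), for every $c>0$,
$$\sum_j\sum_{s\notin\mathcal B}(w_{js}-c\,\theta_j)_+\le Q+\frac P{4c}. \tag{6}$$

**Step 1: Pressure outside $\mathcal B$.** Consider one round, with active set $\mathcal S$ before step 2(b) and $\mathcal S'$ after it. Let $\gamma_{js}=(m_{js}-w_{js})_+$. For $s\in\mathcal S\setminus\mathcal B$, we have $(m_{js}-o_{js})_+\le\min\{\theta_j,u_{js}+\gamma_{js}\}$. Thus
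$$m_{js}^2/\theta_j\le2o_{js}^2/\theta_j+2(u_{js}+\gamma_{js}).$$
Lemma 4.3 and (6) bound the sum of these $\gamma_{js}$ by $Q+P/4$. Therefore
$$\sum_{s\in\mathcal S\setminus\mathcal B}\pi_s\le\tfrac52P+4Q.$$

**Step 2: Pressure after retirement.** If $\mathcal S'$ is nonempty, exactly $B\ge\#\mathcal B$ cells were removed in this round. Each cell of $\mathcal S'\cap\mathcal B$ can then be matched to a distinct removed cell outside $\mathcal B$. The removed cell had at least as large a noisy pressure, so its true pressure is smaller by at most $2\Gamma\tau$. Hence
$$\sum_{s\in\mathcal S'}\pi_s\le\tfrac52P+4Q+2\Gamma\tau B\le\tfrac52P+4\Gamma Q.$$

**Step 3: Decay of the potential.** A node whose cap is not doubled has $r_j>2\tau$. Since $\sum_jr_j^2/\theta_j=\sum_{s\in\mathcal S'}\pi_s$, such nodes contribute at most $\frac58P+\Gamma Q$ to $P$. Every other contribution is halved, so
$$P_{\rm new}\le\tfrac{13}{16}P+\tfrac12\Gamma Q.$$
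Initially $P\le\tau N\sqrt k/8$, and $(13/16)^T\le N^{-2}$. The final potential is therefore at most $\tau/8+3\Gamma Q$.

**Step 4: Counting cells.** By Lemma 4.3 and (6), the absolute biases of the reported cells outside $\mathcal B$ sum to at most $6(Q+P)\le21\Gamma Q+\tau$. The number of these cells with bias above $\Gamma\tau$ is thus at most $21Q/\tau+1/2$. Being an integer, it is at most $42Q/\tau$.

Every other cell that is not good was removed or lies in $\mathcal B$. There are at most $(T+1)B$ such cells. Both counts vanish when $\tau>42Q$. ∎

### A.6. Proof of Theorem 4.5: Privacy and accuracy of Algorithm 2

The algorithm draws at most $J$ noise vectors, each with at most $N$ coordinates. With probability at least $1-2JNe^{-\lambda}=1-\delta/2$, every coordinate is within $\sqrt{2\lambda}$ standard deviations of zero.

**Privacy.** Let $G'$ be $G$ with a new node $v$. Condition on the variables $\xi_v$ of all rounds and runs, and suppose that all of them obey this bound. Define the *transcript* to consist of the noisy pressures, the values $r_j+\xi_j$ for $j\ne v$, and the noisy totals. The output is a function of the transcript.

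A prefix of the transcript determines the active set and the caps of all $j\ne v$, in the same way for both networks. In $G'$, it also determines $\theta_v$. We claim that along every transcript,
$$\sum_{s\in\mathcal S}(m_{vs}')^2\le64\tau^2. \tag{7}$$
This holds initially because $m'_{vs}\le8\tau/\sqrt k$. Afterwards the active set only shrinks, and by Lemma 4.1 the loads $c'_{vs}$ only fall. So the masses of $v$ do not increase unless $\theta_v$ doubles, in which case they at most double. Doubling requires $r_v\le3\tau-\xi_v\le4\tau$. This proves (7).

Put $q_s=m'_{vs}+\mathbf 1\{v\in I'_s\}$ for $s\in\mathcal S$. By (7), $\|q\|_2\le9\tau$. Given the prefix, Lemma 4.2 bounds the Euclidean distance between the means of the next release under $G$ and $G'$.

- For $(r_j)_{j\ne v}$, the distance is at most $\|q\|_2/\sqrt\sigma\le9\tau/\sqrt\sigma$.
- For the pressures, it is at most $3\|q\|_2\le27\tau$. Here we use that $x^2/\theta_j$ is 2-Lipschitz on $[0,\theta_j]$, and that $v$'s own term is at most $m'_{vs}$.
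- For the totals, it is at most $8\sigma\|q\|_2\le72\sigma\tau$.

Each distance is at most $\mu$ times the standard deviation of the corresponding noise.

We use three facts from Bun and Steinke (2016). Two Gaussians with the same spherical covariance, whose means are $\mu$ standard deviations apart, have Rényi divergence $\alpha\mu^2/2$ of order $\alpha$. Such bounds add under adaptive composition. A bound $\alpha\rho$ for all $\alpha>1$ implies the privacy inequality with parameters $(\rho+2\sqrt{\rho\ln(1/\delta_0)},\delta_0)$.

Here $\rho=J\mu^2/2=\varepsilon^2/(18\lambda)$, in both directions. Taking $\delta_0=\delta/2$ gives parameters $(\varepsilon,\delta/2)$ conditionally on the $\xi_v$. The excluded values of the $\xi_v$ have probability at most $\delta/2$. Averaging over the $\xi_v$ gives $(\varepsilon,\delta)$ in both directions.

**Accuracy.** We first record a property of the selection rule. Suppose that $X_r$ is present and $\|X_r-x\|_1\le\gamma r$ for all $r\ge r^*$. Then $r^*$ passes the test of $\operatorname{Select}_\gamma$. The selected index is therefore at most $r^*$, and the selected estimate is within $2\gamma r^*$ of $X_{r^*}$. It is thus within $3\gamma r^*$ of $x$.

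Assume the noise bound, and fix $Q$ with $\Psi(G)+k\le Q\le4N$. The largest scale is at least $256N>42Q$, so every cell is good at that scale. Let $\tau_s$ be the smallest scale from which cell $s$ is always good. Either $\tau_s=1$, or $s$ is not good at scale $\tau_s/2$. By Lemma 4.4,
$$\sum_s\tau_s\le k+\sum_\tau2\tau\cdot\frac{(T+43)Q}{\tau}\le3K(T+43)Q.$$
Hence $\|\hat S^Q-S\|_1\le6\Gamma\sum_s\tau_s\le\Gamma'Q$.

Let $Q^*$ be the smallest power of two that is at least $\Psi(G)+k$. By Proposition 3.4, $Q^*\le2(\Psi(G)+k)\le4N$. The second selection therefore has error at most $3\Gamma'Q^*\le6\Gamma'(\Psi(G)+k)$.

With $\Lambda=\log(N/\delta)$, we have $J=O(\Lambda^3)$, $1/\mu=O(\Lambda^2/\varepsilon)$ and $\sigma=O(\Lambda^5/\varepsilon^2)$. Thus $\Gamma'=O(\Lambda^{19/2}/\varepsilon^3)$.

**Running time.** Exact solutions of (1) are not needed. It suffices to compute each vector to which noise is added within Euclidean error $1/(2\sqrt\sigma)$. The three distances above then remain below $10\tau/\sqrt\sigma$, $80\sigma\tau$ and $80\sigma\tau$, which are $\mu$ times the standard deviations. Noise and numerical error together remain below $\tau$ in step 2(c), and below $\Gamma\tau$ elsewhere. These are the only bounds used.

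The computed vectors are Lipschitz functions of $(\ln t_i)$ with polynomially bounded constants. By the contraction in A.2, polynomially many iterations achieve the required accuracy. ∎

### A.7. Proof of Theorem 5.2: Optimality of the influence functional

In $G_z$, the egos have no influence. The influence vectors of $j^a$ and $j^b$ are the restrictions of $w_j$ to two complementary sets of cells. Restricting the minimizer $o$ in the same way shows that $\Psi_\tau(G_z)\le\Psi_\tau(G)$ for every $\tau$.

Let $R=\max_z\mathbf E\|\mathcal M(G_z)-S(G_z)\|_1$, and let $P_z$ be the law of $\mathcal M(G_z)$. If $z$ and $z'$ differ only in row $j$, we can pass between the networks by deleting and reinserting $j^a$ and $j^b$. Hence
$$P_z(A)\le\kappa P_{z'}(A)+\delta',\qquad \kappa=e^{4\varepsilon},\quad \delta'=4e^{3\varepsilon}\delta\le\frac1{4\sqrt k}. \tag{8}$$

**Step 1: Large entries.** Suppose that $z$ and $z'$ differ only in entry $(j,s)$. Their totals in cell $s$ differ by $w_{js}$. So the two expected errors in that cell sum to at least
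$$w_{js}\int\min\{dP_z,dP_{z'}\}\ge w_{js}\,\frac{1-\delta'}\kappa.$$
Average over uniform $z$, choose the best $j$ for each cell, and sum over cells. This gives
$$\sum_s\max_jw_{js}\le3\kappa R. \tag{9}$$

**Step 2: A hard pattern.** Fix $\tau>0$, and set $x=\tau/(12\kappa\sqrt{\ln(ek)})$. Let $\mathcal B_0=\{s:\max_jw_{js}>x\}$. Start with $Y_s=0$ for all $s$. Call a cell *open* while $s\notin\mathcal B_0$ and $Y_s\le x$.

Process the nodes in any order. For node $j$, choose a possibly empty set $Z_j$ of open cells that maximizes
$$\sum_{s\in Z}w_{js}-12\kappa x\sqrt{\#Z}.$$
Then add $w_{js}$ to $Y_s$ for each $s\in Z_j$. Each maximum is nonnegative, so at the end
$$Y_s\le2x\ \text{ for all }s,\qquad \sum_sY_s\ge12\kappa x\sum_j\sqrt{\#Z_j}. \tag{10}$$

**Step 3: Fingerprinting.** We show that $\sum_sY_s\le12R$. Draw independent $p_s$ uniformly from $[0,1]$. Given these, draw $z_{js}\sim\operatorname{Bernoulli}(p_s)$ independently for $s\in Z_j$, and set all other entries to zero. Then $S_s(G_z)\in[0,Y_s]$. Let $f_s$ be the mechanism's answer for cell $s$, clipped to that interval. Clipping does not increase the error.

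The function $\phi(p)=\mathbf E[f_s\mid p_s=p]$ is a polynomial. Differentiating the Bernoulli likelihood gives
$$p(1-p)\,\phi'(p)=\mathbf E\Big[f_s\sum_{j:\,s\in Z_j}(z_{js}-p)\ \Big|\ p_s=p\Big].$$
Integrate by parts, and use $\mathbf E[(2p_s-1)S_s]=Y_s/6$. We obtain
$$\mathbf E\Big[f_s\sum_{j:\,s\in Z_j}(z_{js}-p_s)\Big]=\mathbf E[(2p_s-1)f_s]\ge\frac{Y_s}6-\mathbf E|f_s-S_s|.$$
With $X_j=\sum_{s\in Z_j}f_s(z_{js}-p_s)$, it follows that
$$\sum_j\mathbf EX_j\ge\frac16\sum_sY_s-R. \tag{11}$$

Define $X_j'$ like $X_j$, with the same factors $z_{js}-p_s$, but compute $f$ on the network whose row $j$ has been independently resampled. Given $(p_s)$, this $f$ is independent of row $j$ of $z$. Thus $X_j'$ has mean zero and second moment at most $x^2\,\#Z_j$. In particular, $\mathbf E(X_j')_+\le\frac12x\sqrt{\#Z_j}$.

Condition on $(p_s)$, on $z$ and on the resampled row, and apply (8) to the events $\{X_j>u\}$. Since $X_j\le2x\,\#Z_j$, integrating over $u\ge0$ gives
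$$\mathbf EX_j\le\tfrac12\kappa x\sqrt{\#Z_j}+2\delta'x\,\#Z_j\le\kappa x\sqrt{\#Z_j}.$$
By (10), $\sum_j\mathbf EX_j\le\frac1{12}\sum_sY_s$. Combining this with (11) gives $\sum_sY_s\le12R$.

**Step 4: Bounding $\Psi_\tau$.** Let $\mathcal B=\mathcal B_0\cup\{s:Y_s>x\}$. By (9) and Step 3, $x\,\#\mathcal B\le15\kappa R$.

Cells outside $\mathcal B$ were open throughout Step 2. For any set $Z'$ disjoint from $\mathcal B\cup Z_j$, the optimality of $Z_j$ therefore gives
$$\sum_{s\in Z'}w_{js}\le12\kappa x\Big(\sqrt{\#Z_j+\#Z'}-\sqrt{\#Z_j}\Big)\le12\kappa x\sqrt{\#Z'}.$$
So the $r$th largest entry of $w_j$ outside $\mathcal B\cup Z_j$ is at most $12\kappa x/\sqrt r$. These entries have Euclidean norm at most $12\kappa x\sqrt{\ln(ek)}=\tau$. Discarding the entries in the sets $Z_j$ costs $\sum_sY_s$ in total. Hence
$$\Psi_\tau(G)\le\tau\,\#\mathcal B+\sum_sY_s\le180\kappa^2\sqrt{\ln(ek)}\,R+12R\le192\kappa^2\sqrt{\ln(ek)}\,R.$$
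Taking the supremum over $\tau$ completes the proof. ∎

### A.8. Proof of Proposition 5.3: Shared hubs

Each hub has influence $n/d$ on each cell, and no other node has any influence. The upper bound in part 1 follows from Proposition 3.4.

For the lower bound, take $\tau=n\min\{1,\sqrt k/(4d)\}$, and let $r$ be the number of cells outside $\mathcal B$. If $r\le k/2$, the cost is at least $k\tau/2$. Otherwise each hub costs at least $rn/d-\tau\sqrt r\ge rn/(2d)$, for a total of at least $kn/4\ge k\tau/4$. So $\Psi\ge k\tau/4$.

Part 2 is a packing argument in the style of Hardt and Talwar (2010). For $u\in\{0,1\}^k$, set the rows of all $d$ hubs equal to $u$, so that the totals are $nu$. Any two of these networks are at most $4d$ steps apart.

Suppose that the expected error is below $kn/8$ on all of them. Let $f$ be the output divided by $n$ and clipped to $[0,1]^k$. By Markov's inequality, $\|f-u\|_1\le k/4$ has probability at least $1/2$ on network $u$. By privacy, the same event has probability at least $e^{-4\varepsilon d}/2\ge e^{-k/16}/2$ on network $0$.

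For fixed $f$ and uniform $u$, Hoeffding's inequality bounds the probability of this event by $e^{-k/8}$. Averaging over $u$ gives $e^{-k/16}\ge1/2$, which is false for $k\ge12$. ∎

### A.9. Proof of Theorem 6.1: The price of node privacy

Write $\omega_i=\mathbf 1\{l_i=a\}+\zeta_i$. The $\zeta_i$ are independent and centered, with variance $\eta=p(1-p)/(1-2p)^2$. Expanding the estimator gives
$$\hat S_s^{\rm LF}-S_s=\sum_j\zeta_j\big(\mathbf 1\{s(j)=s\}\rho_j-w_{js}\big)-\sum_{i:\,s(i)=s}\sum_ja_{ij}\zeta_i\zeta_j+\operatorname{Lap}(\beta).$$
There are no loops, so the three terms are uncorrelated. Therefore
$$\operatorname{sd}_s^2=\eta\sum_j\big(\mathbf 1\{s(j)=s\}\rho_j-w_{js}\big)^2+\eta^2\sum_{i<j}\big(\mathbf 1\{s(i)=s\}a_{ij}+\mathbf 1\{s(j)=s\}a_{ji}\big)^2+2\beta^2. \tag{12}$$

Since $\rho_j\le1$, this is at least $\eta V_s^2+2\beta^2$. Proposition 3.4 then gives $\Psi(G)+k=O(k^{1/4}\sum_s\operatorname{sd}_s)$. Part 1 follows from Theorem 4.5.

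On a member of the split family of $H(k,n,d)$ with $n\ge d$, equation (12) gives
$$\eta n^2/d\le\operatorname{sd}_s^2\le\eta(n+n^2/d)+\eta^2n/d+2\beta^2=O(n^2/d).$$
Take $n=d=\lceil\sqrt k\rceil$. Every member then has $O(k^{3/2})$ nodes and satisfies $\sum_s\operatorname{sd}_s=O(k^{3/4}n)$. By Theorem 5.2 and Proposition 5.3, the mechanism $\mathcal M$ has expected error $\Omega(kn/\sqrt{\ln(ek)})$ on some member. This proves part 2. ∎

The remaining entries of Table 1 follow in the same way. On a $d$-regular network, the middle term of (12) is at least $\eta^2n/d$. The separate stars have $\operatorname{sd}_s=\Theta(n)$ by (12), and $kn/2\le\Psi\le kn$ by taking $\tau=n/2$ and applying Proposition 3.4.
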